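\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{A Cube-Root Law for Consensus-Based\\Compressed Sensing with Packet Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors on a line run $I$ consensus iterations on their compressed measurements, after which $L$ random sensors report to a sink over erasure links. We ask how accurate the sink can be if it combines the received packets with the best nonnegative weights. For dense networks we determine the error exponent, including its constant, both in probability and in the mean. Over a wide range it is proportional to $(L^2I)^{1/3}$, and at high accuracy the ends of the line multiply the delay needed for a given mean error by four. We also show that the longest gap between the reporting sensors is asymptotically the only obstacle to cancelling the slow consensus modes. This gives the sharp threshold, with a Gumbel limit, for positive quadrature on these random nodes.
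\end{abstract}

\section{Introduction}

In distributed compressed sensing (CS), a sink needs the sum of vectors held by the individual sensors. Lindberg, Graell i Amat, and Wymeersch \cite{lgw} proposed to run average consensus \cite{olfati} for a finite time, query a few random sensors, and average the packets that survive an erasure channel. Their error bound decays at the rate of the slowest consensus mode, however many sensors report. A sink that knows the senders can do better by weighting the packets so that slow modes cancel. Nonnegative weights are attractive because, like the arithmetic mean, they do not amplify errors in the packets. What is the cost-delay tradeoff of the best such sink?

The underlying optimization is a quadrature problem. Linderman and Steinerberger \cite{ls} introduced essentially the same objective for integration on graphs and optimized nonnegative weights numerically. For random nodes, order $m\log m$ points suffice for a positive rule of degree $m$ in one dimension, by the mesh condition of \cite{mnw}. For general function spaces, bounds in terms of Tukey depth are given in \cite{hlo}. The strongest general result we know is \cite{nsu}: for a space of dimension $d$, $134\,d\log(4d/\delta)$ suitably distributed points carry a positive rule with probability $1-\delta$. Kernel error bounds are also derived there. Conversely, it is classical that a positive rule cannot have a long gap \cite{yudin,kunis}, and Babenko \cite{babenko} found the least measure of the set where a zero-mean trigonometric polynomial is nonnegative. These results locate the threshold for random nodes only up to a constant factor, and they do not give the error exponent.

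In this paper, we answer the question for the network and protocol of \cite{lgw}, in the limit of many sensors. Our contributions are:
\begin{itemize}
\item The exact typical and mean error exponents of the best nonnegative weights, and the resulting delay for a given cost, erasure probability, and accuracy.
\item The probability that the received nodes carry no positive rule of degree $m$, up to a factor $1+o(1)$ and uniformly in $m$. This covers both the threshold window and exponentially rare failures.
\end{itemize}
Our lower bounds use a classical test polynomial of the type in \cite{yudin,babenko}. The upper bounds use duality, as in \cite{mnw}, and shifted equispaced rules, the device behind Babenko's theorem. The new tool is a local and stable form of that theorem (Lemma~\ref{lem:local}).

\emph{Notation:} Vectors and matrices are set in boldface, and logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We write $a\sim b$ if $a/b\to1$, $a\asymp b$ if $c\le a/b\le C$, and $a_+=\max\{a,0\}$.

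\section{System Model}

\subsection{Sensor and Network Model}

Sensors $k=0,\dots,N-1$ are neighbors when their indices differ by at most an integer $R\ge1$. One consensus iteration applies $\bm P=\bm I_N-\xi\bm L$, where $\bm L$ is the graph Laplacian and $0<\xi<1/(2R)$. As in \cite{lgw}, $I$ iterations are charged a delay of $D=2RI$ slots. Then $L$ sensors, chosen uniformly at random, each send one packet, so the cost is $L$. Packets are erased independently with a fixed probability $p\in[0,1)$. We put $q=1-p$, and $n=qL$ is the expected number of arrivals.

\subsection{Signal Model}

Sensor $k$ observes $z_k$, which is $x_k$ plus zero-mean noise of variance $\sigma^2$. The signal $\bm x$ has energy $E_X$ and is $K$-sparse in the Fourier basis. The measurement matrix $\bm A$ is $M\times N$, with i.i.d. $\mathcal N(0,1/M)$ entries and columns $\bm a_k$. Consensus starts from $\bm w_k(0)=\bm a_kz_k$, and the sink estimates $\bm y=\bm{Az}$ by
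\begin{equation}
\hat{\bm y}=N\sum_k\alpha_k\bm w_k(I)=\bm A\,\mathrm{diag}(N\bm P^I\bm\alpha)\,\bm z,
\end{equation}
where $\bm\alpha$ is supported on the received packets.

\subsection{Goal}

We wish to determine
\begin{equation}
\zeta_N=\min_{\bm\alpha\ge\bm0}\frac1N\|N\bm P^I\bm\alpha-\bm1\|_2^2,\label{eq:zetaN}
\end{equation}
which equals $1$ if nothing arrives. The sink can solve this nonnegative least-squares problem from the senders' indices alone. Since projection onto a cone does not increase the norm, the optimal weights sum to at most one.

Averaging over $\bm A$ and the noise, and using $x_k^2\le KE_X/N$, gives
\begin{align*}
\E\|\hat{\bm y}-\bm y\|_2^2&=\sum_k\big((N\bm P^I\bm\alpha)_k-1\big)^2\,\E z_k^2\\
&\le(KE_X+N\sigma^2)\,\zeta_N.
\end{align*}
For a signal with a uniformly random cyclic shift, the mean is exactly $(E_X+N\sigma^2)\zeta_N$. Thus $\zeta_N$ is the relative perturbation energy that consensus and erasures add to the input of the CS decoder.

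\section{Quadrature Background}

\subsection{The Dense-Network Limit}

Let $\cS\subset[0,1]$ be obtained by drawing $L$ independent uniform points and keeping each with probability $q$. Put $\phi_0=1$ and $\phi_j(s)=\sqrt2\cos\pi js$ for $j\ge1$. For $\tau>0$, define
\begin{equation}
\zeta=\min_{\bm\alpha\ge\bm0}\sum_{j\ge0}e^{-\tau j^2}\Big(\delta_{j0}-\sum_{s\in\cS}\alpha_s\phi_j(s)\Big)^2.\label{eq:zeta}
\end{equation}

\begin{prop}\label{prop:limit}
Fix $R$, $\xi$, $L$, and $p$. Let $N,I\to\infty$ so that
\begin{equation}
\frac{\pi^2\xi R(R+1)(2R+1)}{3N^2}\,I\to\tau.\label{eq:tau}
\end{equation}
Then $\zeta_N\to\zeta$ in distribution and $\E\zeta_N\to\E\zeta$.
\end{prop}
Appendix~\ref{app:limit} contains the proof. All further results concern $\zeta$, so the limit in $N$ is taken first.

\subsection{Duality}

For $f=\sum_jf_j\phi_j$, let $\|f\|_\tau^2=\sum_je^{\tau j^2}f_j^2$. Then
\begin{equation}
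\sqrt\zeta=\max\{f_0:\ \|f\|_\tau\le1,\ f\le0\text{ on }\cS\}.\label{eq:dual}
\end{equation}
Indeed, $f_0\le f_0-\sum_s\alpha_sf(s)$ for every feasible $f$, so Cauchy--Schwarz gives $f_0\le\sqrt\zeta$. For the optimal $\bm\alpha$, take $f_j=e^{-\tau j^2}(\delta_{j0}-\sum_s\alpha_s\phi_j(s))$. The optimality conditions give $f\le0$ on $\cS$ and $\sum_s\alpha_sf(s)=0$. Hence $f_0=\|f\|_\tau^2=\zeta$, which proves equality.

\section{Cancelling the Slow Modes}

Let $J$ be the least $m\ge0$ for which no $\bm\alpha\ge\bm0$ satisfies $\sum_s\alpha_s\phi_j(s)=\delta_{j0}$ for all $j\le m$. By Farkas' lemma, $J\le m$ if and only if some cosine polynomial $f$ of degree at most $m$ has $f_0>0$ and $f\le0$ on $\cS$. Using this $f$ in (\ref{eq:dual}), and a rule of degree $J-1$ in (\ref{eq:zeta}), we get
\begin{equation}
c_{\cS}\,e^{-\tau J^2}\le\zeta\le2\sum_{j\ge J}e^{-\tau j^2}\label{eq:J}
\end{equation}
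for some $c_\cS>0$. So for given senders the error decays as $e^{-\tau J^2}$, whereas that of the arithmetic mean generically decays as $e^{-\tau}$.

Place $\cS^*=\cS\cup(-\cS)$ on the circle $\mathbb R/2\mathbb Z$. The components of its complement are called \emph{gaps}, and $G$ is the length of the longest. An empty stretch at an end of $[0,1]$ therefore counts twice. If $\cS=\emptyset$, there is by convention one gap, of infinite length.

\begin{thm}\label{thm:gap}
For $m\ge1$, $G>2/(m+1)$ implies $J\le m$. Conversely, as $L\to\infty$, uniformly in $m\ge1$,
\begin{equation}
\Pr\{J\le m\}\sim\Pr\Big\{G>\frac2{m+1}\Big\}.\label{eq:gap}
\end{equation}
In particular, for every real $y$,
\begin{equation}
\Pr\{2n/J-\log n<y\}\to\exp(-e^{-y}).\label{eq:gumbel}
\end{equation}
\end{thm}
Appendix~\ref{app:gap} contains the proof.

For $p=0$, the substitution $s\mapsto\cos\pi s$ turns this into a statement about algebraic polynomials. Draw
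\[
n=\tfrac m2\big(\log m+\log\log m-\log2+y+o(1)\big)
\]
independent points from the arcsine law on $[-1,1]$. They carry a nonnegative rule of degree $m$ for that law with probability tending to $\exp(-e^{-y})$.

\section{Error Exponents}

Cost, delay, and erasures enter mainly through
\begin{equation}
T=n^2\tau=(1-p)^2L^2\tau.
\end{equation}

\begin{thm}\label{thm:main}
Let $L\to\infty$ and $T\to\infty$.
\begin{itemize}
\item[(a)] $-(\log\zeta)/V\to1$ in probability, where
\[
V=\begin{cases}3T^{1/3},&8T\le\log^3n,\\ \log n+4T/\log^2n,&8T>\log^3n.\end{cases}
\]
\item[(b)] If $\tau=o(L)$, then
\[
-\log\E\zeta\sim\min\big\{3T^{1/3},\ 3(T/4)^{1/3}+\log n\big\}.
\]
\item[(c)] If $\tau/L\to t\in(0,\infty)$, then
\[
-\frac{\log\E\zeta}L\to\min_{j=0,1,\dots}\Big\{tj^2-\log\Big(1-\frac q{j+1}\Big)\Big\}.
\]
\end{itemize}
\end{thm}
Appendix~\ref{app:main} contains the proof.

Informally, a gap of length $\lambda/n$ occurs at a given place with probability about $e^{-\lambda}$. Near it, modes above $2n/\lambda$ cannot be cancelled, which leaves an error $e^{-4T/\lambda^2}$. Minimizing $\lambda+4T/\lambda^2$ gives the cube root. The same balance produces the Donsker--Varadhan law for diffusion among random traps \cite{dv}. The work in the proof is to show that no configuration of several shorter gaps does more harm.

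\section{Results and Discussion}

\subsection{Cost-Delay Tradeoff}

Suppose we require $\E\zeta\le e^{-B}$, where $B\to\infty$ and $B=o(L)$. Since $\zeta$ is nonincreasing in $\tau$, Theorem~\ref{thm:main}(b) and (\ref{eq:tau}) show that the least sufficient delay is
\begin{equation}
D\sim\frac{2N^2\max\{B^3,\,4(B-\log n)_+^3\}}{9\pi^2\xi(R+1)(2R+1)(1-p)^2L^2}.\label{eq:delay}
\end{equation}
Doubling the cost thus divides the delay by four. The ends of the line take over at $B=(1-4^{-1/3})^{-1}\log n\approx2.70\log n$. For $B\gg\log n$ they quadruple the delay.

For comparison, the arithmetic mean of $\tilde L\ge1$ packets has mean error $(2/\tilde L)\sum_{j\ge1}e^{-\tau j^2}$. To reach $n^{-a}$ with fixed $a>1$, it needs $\tau\sim(a-1)\log n$. Optimal nonnegative weights need $\tau$ of order $n^{-2}\log^3n$. The delay falls by a factor of order $n^2/\log^2n$, with no change at the sensors.

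\subsection{Robustness to Packet Erasures}

In (\ref{eq:delay}), erasures multiply the delay by $(1-p)^{-2}$ at fixed cost. In the regime of Theorem~\ref{thm:main}(c) they also cap the exponent at $\log(1/p)$. This is the term $j=0$, the event that every packet is lost. For $p>0$, comparing the terms shows that the cap is attained exactly when $t\ge\log\frac{1+p}{2p}$. Further iterations do not improve the exponent.

\subsection{The Price of Nonnegative Weights}

The cube root is caused by the sign constraint. Let $\zeta_\pm$ be the minimum in (\ref{eq:zeta}) over all real weights.

\begin{prop}\label{prop:signed}
If $T\le n$, then $\E\zeta_\pm\le e^{-T/(9\pi^2)}$.
\end{prop}
Appendix~\ref{app:signed} contains the proof. We do not claim that this constant is sharp. Signed weights also lose the guarantee that errors in the packets are not amplified.

\section{Conclusion}

We determined the error exponents of consensus on a dense line network when the sink uses the best nonnegative weights. The delay times the squared cost grows as the cube of the required error exponent, and the constant is set by single gaps among the received sensors. The results are asymptotic, and we do not give error terms that are useful for small networks. Planar networks remain open, since there the shape of the most harmful empty region must also be found.

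\appendices

\section{Proof of Proposition 1}\label{app:limit}

Here constants may depend on $R$, $\xi$, and $\tau$. The vectors $\bm\phi_j$ with entries $N^{-1/2}\phi_j((k+\frac12)/N)$, $0\le j<N$, are an orthonormal eigenbasis of the path Laplacian $\bm L_1$. Its eigenvalues are $4\sin^2(\pi j/2N)\ge4j^2/N^2$. Also $\bm L_1\preceq\bm L\preceq4R\bm I_N$.

Fix $j$ and put $\gamma_j=\sum_{r=1}^R4\sin^2(\pi jr/2N)$. The vectors $\bm L\bm\phi_j$ and $\gamma_j\bm\phi_j$ agree except in the $2R$ outermost entries. There both are $O(N^{-5/2})$, because $\phi_j'(0)=\phi_j'(1)=0$. As $\|\bm P\|\le1$ and $I=O(N^2)$,
\[
\|\bm P^I\bm\phi_j-e^{-\tau j^2/2}\bm\phi_j\|_2\to0.
\]
The $j$th eigenvalue $l_j$ of $\bm L$ satisfies $l_j\ge4j^2/N^2$ and $|1-\xi l_j|\le e^{-cl_j}$. Therefore
\[
\sum_j4j^2\|\bm P^I\bm\phi_j\|_2^2\le N^2\,\mathrm{tr}(\bm L\bm P^{2I})=O(1).
\]
It follows that $\bm E=\bm P^I-\sum_je^{-\tau j^2/2}\bm\phi_j\bm\phi_j^{\mathsf T}$ tends to zero in Frobenius norm. Each of the $L$ queried columns of $\sqrt N\bm E$ thus tends to zero in probability.

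Both minimizations can be restricted to weights of sum at most one. On this set the objective in (\ref{eq:zeta}) converges uniformly and is uniformly continuous in the positions. The rescaled queried positions converge to independent uniform points. This proves convergence in distribution, and $0\le\zeta_N\le1$ gives convergence of the means.

\section{Proof of Theorem 1}\label{app:gap}

In this appendix and the next, norms and convolutions are taken on the circle, and $|x|$ is the distance from $x$ to $0$.

\subsection{Long Gaps Force an Error}

\begin{lem}\label{lem:lower}
Let $m\ge1$ and $0<\eta\le1/2$. If $Z\ge1$ gaps have length at least $2(1+\eta)/(m+1)$, then $J\le m$ and
\[
\zeta\ge c\,\eta^2Ze^{-\tau m^2}/(m+1).
\]
\end{lem}
\begin{proof}
The case $\cS=\emptyset$ is trivial. Put $a=1/(m+1)$, $b=(1+\eta)a$, and
\[
F(x)=a^2(\cos\pi x-\cos\pi b)\frac{\cos^2(\pi x/2a)}{(\cos\pi x-\cos\pi a)^2}.
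\]
This is a cosine polynomial of degree $m$, and $F(x)\le0$ for $|x|\ge b$. Its mean equals its average over the $m+1$ odd multiples of $a$. It vanishes at all of these except $\pm a$, so its mean is $2aF(a)\asymp\eta a$. For $0\le x\le1$ we have $|\cos\pi x-\cos\pi a|\asymp|x^2-a^2|$ and $|\cos(\pi x/2a)|\le\min\{1,\pi|x-a|/2a\}$. Hence $|F(x)|\le Ca^2/(a^2+|x|^2)$.

Let $f$ be the sum of the translates of $F$ to the centers of all $Z$ such gaps. The centers form a symmetric, $2a$-separated set. Thus $f$ is a cosine polynomial with $f\le0$ on $\cS$, $f_0\ge c\eta Za$, $\|f\|_\infty\le C$, and $\|f\|_1\le CZa$. In particular $J\le m$ and $\|f\|_\tau^2\le CZae^{\tau m^2}$. Now apply (\ref{eq:dual}).
\end{proof}

This proves the first assertion of the theorem.

\subsection{A Local Inequality}

Let $\epsilon>0$ be smaller than a suitable absolute constant. Let $\nu,H$ be integers with $1\le\nu\le H\le\nu\epsilon^{-2}$ and $H\ge2$. Set
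\[
h=\frac2H,\quad\rho=\frac1{\epsilon^3\nu},\quad\delta=\epsilon^{3/5},\quad\beta=\frac1{\log^2(1/\epsilon)}.
\]
Let $\chi\ge0$ be the Fej\'er kernel of degree $\nu-1$, with integral one. Let $\kappa_r(x)=r/(r^2+|x|^2)$, so that $\|\kappa_r\|_1\le\pi$.

For a point $a$, put $\cU=\{x:|x-a|\le\rho\}$. Call a gap \emph{large} if it meets $\cU$ and is longer than $\delta h$. Let $g_1h\ge g_2h\ge\cdots$ be the lengths of the large gaps, with $g_1=0$ if there are none. We call $a$ \emph{$H$-regular} if
\begin{equation}
g_1+(1-\beta)(g_2+g_3+\cdots)\le1-\epsilon.\label{eq:regular}
\end{equation}
The discount $\beta$ is what will make several gaps less likely to cause a failure than one.

\begin{lem}\label{lem:local}
Let $f=u+v$ satisfy $f\le0$ on $\cS^*$, where $u$ is a real trigonometric polynomial of degree at most $H-\nu$ and $v$ is continuously differentiable. At every $H$-regular point,
\begin{align}
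f*\chi\le{}&-\epsilon^2|f|*\chi+C\epsilon^3|f|*\kappa_\rho\nonumber\\
&+C(|v|+h|v'|)*(\kappa_{1/\nu}+\kappa_\rho).\label{eq:local}
\end{align}
\end{lem}
\begin{proof}
Rescale so that $h=1$. The circle becomes $\mathbb R/H\mathbb Z$. With $\omega=H/\nu$, the radius of $\cU$ becomes $W=\omega/(2\epsilon^3)\le\epsilon^{-5}$. The Fej\'er kernel satisfies $\chi(x)\le\min\{1/\omega,\omega/(4|x|^2)\}$. Hence $\chi\le C\kappa_\omega$ everywhere, and $\chi(x)\le\epsilon^3\kappa_W(x)$ for $|x|>W$.

Let $a$ be regular, so that all gaps meeting $\cU$ are shorter than $1$. For $y$ in a gap $(y^-,y^+)$ put $d(y)=(y-y^-)(y^+-y)$, and put $d=0$ on $\cS^*$.

\emph{Step 1: two lattices.} We claim that there are $s,s'\in\mathbb R/\mathbb Z$, at distance $\Delta\ge\beta\epsilon/2$, such that $\cY=(s+\mathbb Z)\cup(s'+\mathbb Z)$ satisfies
\begin{equation}
d(y)\le3\beta\Delta\quad\text{for }y\in\cY\cap\cU.\label{eq:depth}
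\end{equation}
Since $\delta^2\le\beta^2\epsilon$, only points in large gaps need checking. If $g_1\le4\beta$, any pair with $\Delta=1/2$ works.

Otherwise put $\bar g=1-g_1\ge\epsilon$ and project the large gaps to arcs of $\mathbb R/\mathbb Z$. By (\ref{eq:regular}), their total length is at most $1+2\beta\bar g$. If the uncovered set has measure at least $\beta\bar g$, choose $s,s'$ in it at distance at least $\beta\bar g/2$.

In the remaining case, any two arcs overlap in measure less than $3\beta\bar g$. Let $s,s'$ be the endpoints of the longest arc, so that $\Delta=\min\{g_1,\bar g\}\ge\epsilon$. No point of $\cY$ lies in the longest gap. A point of $\cY$ in another large gap lies within $3\beta\bar g$ of one of its ends, since otherwise the two arcs would overlap by at least $\min\{3\beta\bar g,g_1\}=3\beta\bar g$. Hence $d(y)\le3\beta\bar gg_1\le3\beta\Delta$, proving the claim.

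\emph{Step 2: a lower bound on the lattices.} The polynomial $\psi(x)=u(x)\chi(x-a)$ has degree less than $H$. Its sum over either lattice equals its integral, so
\begin{equation}
\sum_{y\in\cY}|\psi(y)|=2\sum_{y\in\cY}\psi(y)_+-2\int\psi.\label{eq:lattice}
\end{equation}
Let $Q(x)=\sin\pi(x-s)\sin\pi(x-s')$. The function $\psi/Q$ is $H$-periodic, has at most simple poles on $\cY$, and vanishes at $\pm i\infty$. Therefore
\[
\psi(x)=Q(x)\sum_{y\in\cY}\frac{\psi(y)}{Q'(y)}\,\frac\pi H\cot\frac{\pi(x-y)}H.
\]
Here $|Q'(y)|\ge2\pi\Delta$ and $|Q(x)|\le\min\{1,\pi|x-y|\}$. Integrating over $\cU$ gives
\begin{equation}
\int_\cU|\psi|\le\frac{C\log W}\Delta\sum_{y\in\cY}|\psi(y)|.\label{eq:interp}
\end{equation}

\emph{Step 3: the positive part.} For $y\in\cY\cap\cU$, linear interpolation gives
\[
\psi(y)\le\max\psi(y^\pm)+\tfrac12d(y)\max_{|x-y|\le1}|\psi''(x)|,
\]
where $y^\pm=y$ if $y\in\cS^*$. Since $u\le|v|$ on $\cS^*$, we have $\psi(y^\pm)\le C|v(y^\pm)|\kappa_\omega(y^\pm-a)$. Apply the inequality $\max_{[y-1,y+1]}|F|\le\int_{y-1}^{y+1}(|F|+|F'|)$ to $v$ and to $\psi''$. The kernel $\kappa_\omega$ varies by a bounded factor on these intervals, and they have bounded overlap. By (\ref{eq:depth}) and Bernstein's inequality in $L^1$,
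\begin{equation}
\sum_{y\in\cY\cap\cU}\psi(y)_+\le C\beta\Delta\|\psi\|_1+CE_1,\label{eq:inside}
\end{equation}
where $E_1=((|v|+|v'|)*\kappa_\omega)(a)$.

For points outside $\cU$, we reproduce $u$ with the de la Vall\'ee Poussin kernel, which gives $|u|\le C|u|*\kappa_1$. Moreover,
\[
\sum_{y\in\cY}\kappa_W(y-a)\kappa_1(y-x)\le C\kappa_W(x-a).
\]
This holds because each of the two kernels has bounded sum over $\cY$, and for every $y$ one of the two factors is at most $8\kappa_W(x-a)$. Consequently,
\begin{equation}
\sum_{y\in\cY\setminus\cU}|\psi(y)|+\int_{x\notin\cU}|\psi|\le CE_2,\label{eq:outside}
\end{equation}
where $E_2=\epsilon^3(|u|*\kappa_W)(a)$.

Combining (\ref{eq:lattice})--(\ref{eq:outside}), we obtain
\[
\int\psi\le-\Big(\frac c{\log W}-C\beta\Big)\Delta\|\psi\|_1+CE_1+CE_2.
\]
Since $\log W\le5\log(1/\epsilon)$ and $\Delta\ge\beta\epsilon/2$, the first term is at most $-\epsilon^2\|\psi\|_1$. Substituting $u=f-v$ and undoing the scaling gives (\ref{eq:local}).
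\end{proof}

Suppose that all points are $H$-regular. Integrating (\ref{eq:local}) with $v=0$ gives $\int f\le(-\epsilon^2+C\epsilon^3)\|f\|_1\le0$. By Farkas' lemma,
\begin{equation}
\text{all points $H$-regular}\ \Longrightarrow\ J>H-\nu.\label{eq:allreg}
\end{equation}

\subsection{The Probability of Irregular Points}

For $0<\ell\le1$ define
\[
\Psi(\ell)=(1-q\ell/2)^L+ne^{-n\ell}.
\]

\begin{lem}\label{lem:prob}
Assume also that $\lambda=nh\ge\epsilon^{-5/8}$. Let $\cB$ be the set of points that are not $H$-regular, let $|\cB|$ be its measure, and put $\lambda'=(1-3\epsilon)\lambda$. Then
\begin{gather}
\Pr\{\cB\ne\emptyset,\ G\le(1-\epsilon)h\}\le\epsilon\Psi(h),\label{eq:multi}\\
\E|\cB|\le\epsilon^{-21}\big(e^{-\lambda'}+he^{-\lambda'/2}\big).\label{eq:meas}
\end{gather}
\end{lem}
\begin{proof}
Divide the circle into $H$ blocks of length $h$. The \emph{region} of a block is its $(\rho+2h)$-neighborhood. Call a block \emph{inner} if its region contains neither $0$ nor $1$, and \emph{outer} otherwise. At most $\epsilon^{-6}$ blocks are outer. A fixed subset of a region, of measure $xh$, avoids $\cS^*$ with probability at most $e^{-\lambda x}$ for an inner block. For an outer block the bound is $(1-qxh/2)^L$, because folding onto $[0,1]$ at most halves the measure.

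Fix an equispaced grid with spacing between $\epsilon h/2$ and $\epsilon h$. Each region contains at most $\epsilon^{-14}$ arcs with endpoints on the grid.

Suppose a block contains an irregular point with $g_1\le1-\epsilon$. That point has $r\ge2$ large gaps, and $\sum_ig_i>1-\epsilon+\beta\delta(r-1)$. Rounding inward loses at most $2\epsilon h$ per gap. So the region contains $r$ disjoint empty grid arcs of total length at least $(1+\beta\delta r/4)h$. Since $\lambda\beta\delta\ge\beta\epsilon^{-1/40}$,
\[
\sum_{r\ge2}\big(\epsilon^{-14}e^{-\lambda\beta\delta/8}\big)^r\le\epsilon^7.
\]
By a union bound, this event has probability at most $\epsilon^7e^{-\lambda}$ for an inner block and $\epsilon^7(1-qh/2)^L$ for an outer one. Summing over blocks and using $H\le n$ proves (\ref{eq:multi}).

If instead a point of the block has $g_1>1-\epsilon$, the region contains an empty grid arc of length at least $(1-3\epsilon)h$. This has probability at most $\epsilon^{-14}e^{-\lambda'}$ for an inner block and $\epsilon^{-14}e^{-\lambda'/2}$ for an outer one. Adding the two cases, multiplying by $h$, and summing over blocks proves (\ref{eq:meas}).
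\end{proof}

\subsection{Comparison with the Longest Gap}

The classical law of the largest uniform spacing \cite{darling} gives
\begin{equation}
\Pr\{nG-\log n\le y\}\to\exp(-e^{-y}).\label{eq:darling}
\end{equation}
Here we use that $|\cS|=n+O(\sqrt n)$ and that the two end gaps are $O(1/n)$, both in probability. A union bound over the two ends and the received points gives
\begin{equation}
\Pr\{G>\ell\}\le3\Psi(\ell).\label{eq:Gup}
\end{equation}
For $\ell\le1/4$, let $Z_\ell$ count the points $s\in\cS\cap[0,\frac12]$ for which $(s,s+\ell]$ is empty. These intervals are disjoint and lie in distinct gaps, so
\begin{align}
\E Z_\ell&=\tfrac n2(1-q\ell)^{L-1},\label{eq:Z1}\\
\E Z_\ell(Z_\ell-1)&\le\tfrac{n^2}4(1-2q\ell)^{L-2}\le\frac{(\E Z_\ell)^2}{(1-\ell)^2}.\label{eq:Z2}
\end{align}

Now take any sequence $m=m(L)\ge1$ and put $\ell=2/(m+1)$. By passing to subsequences, we may assume that $ne^{-n\ell}$ either tends to infinity or is bounded. In the first case both sides of (\ref{eq:gap}) tend to one, by (\ref{eq:darling}) and Lemma~\ref{lem:lower}.

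In the second case $n\ell\to\infty$, and
\begin{equation}
\Psi(\ell)=O(\Pr\{G>\ell\}).\label{eq:Glow}
\end{equation}
Indeed, the first term of $\Psi(\ell)$ is the probability that $[0,\ell/2]$ is empty. It is at least $2^{-n\ell}$, so it dominates the second term if $n\ell\ge4\log n$. Otherwise $\E Z_\ell\sim\frac12ne^{-n\ell}$, and (\ref{eq:Glow}) follows from (\ref{eq:Z2}) and $\Pr\{Z_\ell>0\}\ge(\E Z_\ell)^2/\E Z_\ell^2$.

Choose $\epsilon=(n\ell)^{-3/2}$, $\nu=\lceil\epsilon(m+1)\rceil$, and $H=m+\nu$. Then $(1-\epsilon)\ell\le h\le\ell$, and Lemmas~\ref{lem:local} and \ref{lem:prob} apply. Put $\ell'=(1-2\epsilon)\ell$. Since $\epsilon n\ell\to0$, we have $\Psi(\ell')\sim\Psi(\ell)$. By (\ref{eq:allreg}) and (\ref{eq:multi}),
\[
\Pr\{J\le m,\,G\le\ell\}\le\epsilon\Psi(\ell')+\Pr\{\ell'<G\le\ell\}.
\]
A union bound over the endpoints of the gap shows that the last probability is at most
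\[
2\epsilon n\ell\big[(1-q\ell'/2)^{L-1}+n(1-q\ell')^{L-2}\big]=o(\Psi(\ell)).
\]
Together with (\ref{eq:Glow}), this proves (\ref{eq:gap}). Finally, $m=\lfloor2n/(\log n+y)\rfloor$ gives $n\ell=\log n+y+o(1)$, so (\ref{eq:gumbel}) follows from (\ref{eq:darling}).

\section{Proof of Theorem 2}\label{app:main}

\subsection{A Deterministic Upper Bound}

A single quadrature degree for the whole line would be limited by the worst gap. We therefore choose the degree separately at each point.

Let $\Lambda\to\infty$ with $\Lambda\le T^{1/3}$ and $\Lambda=o(n)$. Put $\epsilon=\Lambda^{-3/2}$ and $\nu=\lceil\epsilon n/\Lambda\rceil$. Let $H_1<\dots<H_r$ be the multiples of $\nu$ in $[n/(2\Lambda),2n/\Lambda]$, so $r\le2/\epsilon$. Since $\nu=o(n/\Lambda)$, the numbers $\lambda_i=2n/H_i$ decrease from $(4-o(1))\Lambda$ to $(1+o(1))\Lambda$ in steps $o(\Lambda)$. Lemmas~\ref{lem:local} and \ref{lem:prob} apply to every $H_i$, with the same $\chi$ and $\rho$. Let $b_i$ be the measure of the set of points that are not $H_i$-regular, and put $b_{r+1}=2$.

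Let $f$ attain (\ref{eq:dual}), and let $v_i$ be its part with frequencies above $j_i=H_i-\nu$. Uniformly in $i$, we have $\tau j_i^2\sim4T/\lambda_i^2\to\infty$. Thus $je^{-\tau j^2/2}$ decreases for $j\ge j_i$, and Parseval's identity gives
\[
\big\||v_i|+(2/H_i)|v_i'|\big\|_2\le Ce^{-\tau j_i^2/2}.
\]

At each point, apply (\ref{eq:local}) with the largest $i$ for which the point is $H_i$-regular. Index $i$ is used on a set of measure at most $b_{i+1}$. On the remaining set, of measure at most $b_1$, use $f*\chi\le-\epsilon^2|f|*\chi+2|f|*\chi$. Now integrate over the circle. The term $-\epsilon^2\|f\|_1$ absorbs $C\epsilon^3\|f\|_1$, and the Cauchy--Schwarz and Young inequalities give
\[
2\sqrt\zeta=\int f\le C\sqrt{b_1}+C\sum_{i=1}^r\sqrt{b_{i+1}}\,e^{-\tau j_i^2/2}.
\]
Squaring and using $\lambda_{i+1}\sim\lambda_i$ yields
\begin{align}
\zeta\le C\Lambda^{3/2}\Big[&b_1+\sum_{i=2}^rb_ie^{-(4-o(1))T/\lambda_i^2}\nonumber\\
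&+e^{-(4-o(1))T/\Lambda^2}\Big].\label{eq:upper}
\end{align}

\subsection{A Deterministic Lower Bound}

Let $\lambda\to\infty$ with $\lambda=o(n)$, and put $\ell=\lambda/n$. Apply Lemma~\ref{lem:lower} with $\eta=1/\lambda$ and $m+1=\lceil2(1+\eta)/\ell\rceil$. If $Z$ is the number of gaps of length at least $\ell$, then $Z\ge Z_\ell$ and
\begin{equation}
\zeta\ge\frac{cZ}{\lambda n}\,e^{-(4+o(1))T/\lambda^2}.\label{eq:lower}
\end{equation}

\subsection{Part (a)}

Put $\lambda_*=\min\{2T^{1/3},\log n\}$. Then
\[
V=\lambda_*+\frac{4T}{\lambda_*^2}=\min_{0<\lambda\le\log n}\Big(\lambda+\frac{4T}{\lambda^2}\Big).
\]
Fix $\theta\in(0,1/2)$. For $\lambda=(1-\theta)\lambda_*$, (\ref{eq:Z1}) gives $\E Z_\ell=ne^{-(1+o(1))\lambda}\to\infty$. By (\ref{eq:Z2}) and Chebyshev's inequality, $Z_\ell\ge\frac12\E Z_\ell$ with probability tending to one. On this event (\ref{eq:lower}) gives $-\log\zeta\le((1-\theta)^{-2}+o(1))V$.

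For the converse, use (\ref{eq:upper}) with $\Lambda=\lambda_*/2$, so that $r=O(\log^{3/2}n)$. If $\lambda_i\ge(1+\theta)\log n$, then (\ref{eq:multi}) and (\ref{eq:Gup}) give $\Pr\{b_i>0\}\le n^{-\theta/2}$ for large $n$. So all these $b_i$ vanish with probability tending to one. For the other indices, $e^{-\lambda_i/2}/n\le e^{-\lambda_i}$. By (\ref{eq:meas}) and Markov's inequality, they all satisfy $b_i\le e^{-\lambda_i+o(\Lambda)}$ with probability tending to one.

On these events, each term of the sum in (\ref{eq:upper}) is at most $\exp(-((1+\theta)^{-2}-o(1))V)$. The last term is at most $e^{-(1-o(1))V}$, since $\lambda_*^3\le8T$ implies $4T/\Lambda^2\ge V$. Finally, $\lambda_1\sim2\lambda_*$, so $b_1>0$ forces $\lambda_*=2T^{1/3}$. In that case $b_1\le e^{-(4-o(1))T^{1/3}}\le e^{-V}$. Letting $\theta\to0$ proves (a).

\subsection{Part (b)}

Here $T^{1/3}=o(n)$. We have
\begin{align*}
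\min_{\lambda>0}(\lambda+4T/\lambda^2)&=3T^{1/3},\\
\min_{\lambda>0}(\lambda/2+4T/\lambda^2)&=3(T/4)^{1/3},
\end{align*}
attained at $\lambda=2T^{1/3}$ and $\lambda=(16T)^{1/3}$, respectively.

Take $\Lambda=T^{1/3}$ in (\ref{eq:upper}). By (\ref{eq:meas}), $\E b_i\le e^{o(\Lambda)}(e^{-\lambda_i}+e^{-\lambda_i/2}/n)$. The first and last terms of (\ref{eq:upper}) contribute at most $e^{o(\Lambda)}(e^{-4\Lambda}+e^{-2\Lambda}/n)$ to the mean. Since $3\cdot4^{-1/3}<2$,
\[
\E\zeta\le e^{o(T^{1/3})}\Big(e^{-3T^{1/3}}+\frac1ne^{-3(T/4)^{1/3}}\Big).
\]

For the lower bound, take expectations in (\ref{eq:lower}). At $\lambda=2T^{1/3}$, use $\E Z\ge\E Z_\ell=ne^{-(1+o(1))\lambda}$. At $\lambda=(16T)^{1/3}$, use that $[0,\ell/2]$ is empty, and hence $Z\ge1$, with probability $e^{-(1/2+o(1))\lambda}$. These two choices match the two terms above, which proves (b).

\subsection{Part (c)}

By (\ref{eq:J}), $\E\zeta\le2\sum_{j\ge0}\Pr\{J\le j\}e^{-\tau j^2}$. We have $\Pr\{J=0\}=p^L$. For fixed $j\ge1$, Theorem~\ref{thm:gap} and (\ref{eq:Gup}) give $\Pr\{J\le j\}\le C(1-q/(j+1))^L$ for large $L$. The terms with $j\ge j_0$ sum to $O(e^{-\tau j_0^2})$, which is negligible for a large fixed $j_0$. This proves the upper bound on $\E\zeta$.

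Conversely, $\E\zeta\ge p^L$. For fixed $j\ge1$, apply Lemma~\ref{lem:lower} with $m=j$ and $\eta=1/L$ on the event that $[0,(1+\eta)/(j+1)]$ is empty. This gives $\E\zeta\ge e^{-o(L)}(1-q/(j+1))^Le^{-\tau j^2}$ and proves (c).

\section{Proof of Proposition 2}\label{app:signed}

For real weights, (\ref{eq:dual}) holds with the constraint $f=0$ on $\cS$. Every feasible $f$ is entire. Put $r=n\tau/(3\pi^2)\le1/2$ and $\Pi(x)=\prod_{s\in\cS}\min\{1,|x-s|/r\}$ for $x\in[0,1]$. Jensen's formula and the concavity of the logarithm give
\[
|f(x)|^2\le\Pi(x)^2\,\frac1{2\pi}\int_0^{2\pi}|f(x+re^{i\theta})|^2d\theta.
\]
The circular mean on the right is even in $x$. By Parseval's identity, its integral over $[0,1]$ is at most $\sum_jf_j^2e^{2\pi jr}\le e^{\pi^2r^2/\tau}$. Cauchy--Schwarz therefore gives $\zeta_\pm\le e^{\pi^2r^2/\tau}\int_0^1\Pi^2$.

At least one of $[x-r,x]$ and $[x,x+r]$ lies in $[0,1]$, so $\E\Pi(x)^2\le(1-2qr/3)^L\le e^{-2nr/3}$. Hence
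\[
\E\zeta_\pm\le e^{\pi^2r^2/\tau-2nr/3}=e^{-T/(9\pi^2)}.
\]

\end{document}
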